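# A Cramér–Rao bound for thin algorithms: the exact accuracy of blind signal extraction with k outputs

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thin algorithms for blind signal extraction compute a few outputs and correlate the observations with signals built from them. This paper determines how much accuracy this restriction costs. We consider long records of a real, exactly prewhitened mixture of $N$ temporally independent, piecewise stationary sources. The source densities are known, smooth and light-tailed, and a coarse initial guess and a negligible pilot record are available.

For every $k$, we find the smallest asymptotic interference achievable by any adaptive algorithm with $k$ outputs and a bounded number of correlations. Apart from one boundary case, reaching the Cramér–Rao bound takes exactly one output per desired source and one per non-Gaussian unwanted source. For one stationary desired source of Fisher information $\kappa_1$, among identically distributed stationary sources whose first nonzero higher cumulant has order $q$, the optimal interference times the record length is of order $N/(\kappa_1-1+(k/N)^{q-2})$ for $k\ge2$. We obtain the sharp constant for $1\ll k\ll N$.

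## 1. INTRODUCTION

Blind signal separation (BSS) estimates every component of a mixture, while blind signal extraction (BSE) estimates only those of interest. Cruces and Cichocki [1] proposed their thin ICA algorithms to obtain the accuracy of joint diagonalization at the cost of extraction. An iteration applies a few spatial filters to the record and estimates cross-cumulants between the observations and the resulting outputs. Their multivariate contrast even allows different outputs in the different arguments of a cumulant. This raises the question of how accurate such a method can be, whatever its contrast, statistics and update rule.

The known accuracy results concern either particular algorithms or statistical models. For i.i.d. sources, the best one-unit contrast gives an interference of $(N-1)/(T(\kappa_1-1))$ with $T$ snapshots [2, 3]. This is the Cramér–Rao bound (CRB) when the unwanted sources are Gaussian. Otherwise the CRB is smaller, and it is the same for BSE as for BSS [4]. These bounds take no account of computation.

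Limits on algorithms based on matrix products or linear measurements are known for low-rank problems in Gaussian noise [5, 6]. The closest result in spirit is [7], which finds the optimal error of first-order iterations in high-dimensional Gaussian models. Resource bounds for finding one non-Gaussian direction in a Gaussian background are given in [8]. None of these addresses the information carried by a non-Gaussian background.

The purpose of this paper is to obtain the exact counterpart of the CRB for thin algorithms. Under the assumptions of section 2, and as $T\to\infty$, we prove three results.

- The optimal interference with $k$ outputs is given by a projected Fisher information, optimized over subspaces of dimension $k$ (theorem 1).
- For stationary, identically distributed unwanted sources, this optimum follows a power law whose exponent is set by their first nonzero higher cumulant. When the desired source is close enough to Gaussian, the additional outputs should be mixtures of unwanted sources (theorem 2).
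- The number of outputs needed to lose nothing against BSS is determined exactly (theorem 3).

## 2. SIGNAL MODEL

As in [1], the prewhitening system is taken to be exact. The preprocessed observations are
$$z(t)=Qs(t),\qquad t=1,\dots,T, \tag{1}$$
where $Q$ is an unknown real orthogonal $N\times N$ matrix and $N\ge2$. We collect them in the $N\times T$ matrix $Z=QS$ and make the following assumptions.

**A1** All the variables $s_j(t)$ are independent. The record consists of a fixed number $n_s$ of known segments of equal length. Within a segment, each source has a fixed, known density with zero mean. The variances of each source average to one over the segments.

**A2** Each density $p$ is positive and smooth. Its score $\psi=-p'/p$ has bounded derivatives of every order $\ge1$, and $\liminf_{|s|\to\infty}\psi(s)\,\mathrm{sign}(s)>0$.

**A3** Call a source Gaussian if it is Gaussian in every segment. No two Gaussian sources have the same variances in all the segments.

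**A4** The matrix $Q$ lies in a fixed, sufficiently small ball $\mathcal Q$ of orthogonal matrices around a known $Q_0$. An independent pilot record $Z_0$, with $\lceil T^{3/4}\rceil$ snapshots from each segment, may be processed without restriction.

Assumption A2 covers Gaussian and logistic sources, and any bounded signal plus Gaussian noise. Assumption A3 is the identifiability condition. Assumption A4 fixes the order and signs of the sources and makes initialization free, so that the lower bounds concern accuracy alone.

A **thin algorithm with $k$ outputs** accesses $Z$ only through

- at most $k$ *outputs* $u^\top Z$, with $u\in\mathbb R^N$;
- at most $m$ *correlations* $Zg$, with $g\in\mathbb R^T$, where $m$ is arbitrary but independent of $T$.

Each product costs $O(NT)$ operations. The products are exact and may be interleaved in any order. Each $u$ and $g$ may be any measurable function of the pilot, the previous answers and a random seed. A sample cumulant $\mathrm{Cum}(z(t_1),y^{[2]}(t_2),\dots,y^{[q]}(t_q))$ is a correlation. Hence $I$ iterations of the algorithms of [1], extracting $P$ sources, form a thin algorithm with $k\le PI$.

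The algorithm returns a $P\times N$ extraction matrix $U$ with unit rows, whose final application to the data is not counted. With $G=UQ$, its normalized interference is
$$\mathcal E_T=\sup_{Q\in\mathcal Q}\;T\,E\sum_{i\le P}\sum_{j\ne i}G_{ij}^2. \tag{2}$$

Functions $h(s)$ of one snapshot may depend on the segment, and their expectations include an average over the segments. We write $\langle h,h'\rangle=E[h(s)h'(s)]$ and denote the corresponding Hilbert space by $L^2$. The vector of source scores is $\psi(s)=[\psi_1(s_1),\dots,\psi_N(s_N)]^\top$.

## 3. EXTRACTION OF A SINGLE SOURCE

The score of an infinitesimal rotation with skew-symmetric generator $\Theta$ is
$$\ell_\Theta=\psi(s)^\top\Theta s=\sum_{i<j}\Theta_{ij}\ell_{ij},\qquad \ell_{ij}=\psi_i(s_i)s_j-\psi_j(s_j)s_i. \tag{3}$$

Suppose that the filters span, in source coordinates, a subspace $V$ with orthogonal projector $\Pi$. The algorithm can then average any function in
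$$\mathcal H_V=\{h\in L^2:\ h(s)=a(\Pi s)+b(\Pi s)^\top s\}. \tag{4}$$
These functions are arbitrary in the outputs and affine in the remaining directions. Let $\mathsf P_V$ be the orthogonal projector of $L^2$ onto $\mathcal H_V$, and define
$$r_{ij}(V)=\inf\{\|h\|^2:\ h\in\mathcal H_V,\ \langle h,\ell_\Theta\rangle=\Theta_{ij}\text{ for all skew }\Theta\}, \tag{5}$$
with $\inf\emptyset=\infty$. When the Gram matrix of the projected scores $\mathsf P_V\ell_{ij}$ is invertible, $r_{ij}(V)$ is a diagonal entry of its inverse. For $V=\mathbb R^N$ we recover the CRB.

A thin algorithm can do much more than average a fixed function. Its subspace can depend on the data, and each correlation can depend on the whole history. The next theorem, proved in appendix A, shows that this freedom brings no asymptotic gain.

**Theorem 1** *Assume A1–A4, $P=1$ and $1\le k\le N$. The minimum*
$$\mathcal R(k)=\min_{\dim V=k}\ \sum_{j=2}^N r_{1j}(V) \tag{6}$$
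*is attained in $(0,\infty]$. Every thin algorithm with $k$ outputs satisfies*
$$\liminf_{T\to\infty}\mathcal E_T\ge\mathcal R(k).$$
*Conversely, for every $c>\mathcal R(k)$, some thin algorithm with $k$ outputs satisfies $\limsup_{T\to\infty}\mathcal E_T\le c$.*

No unbiasedness or continuity of the algorithm is assumed.

### 3.1. Analysis for large mixtures

Let the sources be stationary, and let $s_2,\dots,s_N$ have a common non-Gaussian density $p$. Denote by $q\ge3$ the order of its first nonzero cumulant beyond the variance, and by $c_q$ that cumulant. Put
$$n=q-2,\qquad \varepsilon=\kappa_1-1=E\psi_1^2-1\ge0,\qquad \gamma=\frac{c_q^2}{n!},\qquad \phi(\alpha)=\frac1{\varepsilon+\gamma\alpha^{n}}. \tag{7}$$
With $\alpha_*=((n-1)\varepsilon/\gamma)^{1/n}$, the greatest convex minorant of $\phi$ on $[0,\infty)$ is
$$\breve\phi(\alpha)=\begin{cases}\dfrac1\varepsilon\Big(1-\dfrac{n-1}{n}\,\dfrac{\alpha}{\alpha_*}\Big),&\alpha<\alpha_*,\\[2mm] \phi(\alpha),&\alpha\ge\alpha_*.\end{cases} \tag{8}$$
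The first piece is the tangent to $\phi$ at $\alpha_*$. It is absent when $q=3$ or $\varepsilon=0$.

**Theorem 2** *Assume A1–A4 with $n_s=1$ and $P=1$, and let the unwanted sources have a fixed common non-Gaussian density $p$.*

*(a) There are constants $c,C>0$, depending only on $p$, such that for all $2\le k\le N$,*
$$\frac{cN}{\varepsilon+(k/N)^{q-2}}\le\mathcal R(k)\le\frac{CN}{\varepsilon+(k/N)^{q-2}}. \tag{9}$$

*(b) If $k\to\infty$ and $k/N\to0$, then, uniformly in the density of the desired source,*
$$\mathcal R(k)=(1+o(1))\,N\,\breve\phi(k/N). \tag{10}$$
*In particular, for a Gaussian desired source,*
$$\mathcal R(k)=(1+o(1))\,\frac{(q-2)!}{c_q^2}\,\frac{N^{q-1}}{k^{q-2}}. \tag{11}$$

*The upper bounds in (a) and (b) are achieved with at most $k$ correlations.*

Thus the law is unchanged if correlations are restricted like outputs. The proof is in appendix B, and table 1 gives the algorithm, with $H_n$ the monic Hermite polynomial.

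Each additional output $y_b$ is the normalized sum of a group of $L$ unwanted sources. Suppose that a member $s_j$ of the group leaks into the main output $y_0$ with coefficient $\theta_j$. Then the cumulant of order $q$
$$\mathrm{Cum}(s_j,y_0,y_b,\dots,y_b)=c_qL^{-n/2}\theta_j$$
reveals the leak. A single correlation measures it for the whole group.

**Table 1.** Summary of the grouped thin algorithm.

1. Estimate $\tilde Q=[\tilde q_1,\dots,\tilde q_N]$ from the pilot.
2. Choose at most $k-1$ disjoint groups $b\subset\{2,\dots,N\}$ of size $L\approx\min(N/k,1/\alpha_*)$. Appendix B.1 gives the precise choice.
3. Compute the outputs $y_0=\tilde q_1^\top z$ and $y_b=L^{-1/2}\sum_{j\in b}\tilde q_j^\top z$.
4. With $\omega=c_qL^{-n/2}/n!$, form the signals $g_0=\psi_1(y_0)-y_0$ and $g_b=g_0+\omega\,y_0H_n(y_b)$. Compute $Zg_0$ and each $Zg_b$.
5. For $j\in b$, set
$$\hat\theta_j=\frac{\phi(1/L)}{T}\Big[\tilde q_j^\top Zg_b-\frac{n\omega}{\sqrt L}\sum_t y_0(t)H_{n-1}(y_b(t))\Big].$$
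For $j$ in no group, set $\hat\theta_j=\tilde q_j^\top Zg_0/(\varepsilon T)$.
6. Return the normalized vector $\tilde q_1-\sum_{j\ge2}\hat\theta_j\tilde q_j$.

## 4. EXTRACTION OF SEVERAL SOURCES

When $P$ sources are desired, the outputs are shared among them. The relevant quantity is
$$\mathcal R_P(k)=\min_{\dim V=k}\ \sum_{i\le P}\sum_{j\ne i}r_{ij}(V). \tag{12}$$
For $k=N$ it is the CRB of model (1), namely $\sum_{i\le P}\sum_{j\ne i}\|\ell_{ij}\|^{-2}$. Let $N_G$ be the number of unwanted sources that are Gaussian, and set
$$k_0=\begin{cases}N-1,&\text{if }N_G=0\text{ and some desired source is Gaussian},\\ N-N_G,&\text{otherwise.}\end{cases}$$

**Theorem 3** *Under A1–A4, theorem 1 holds for every $1\le P\le N$ with $\mathcal R_P$ in place of $\mathcal R$. Moreover, $\mathcal R_P(k)$ equals the CRB if and only if $k\ge k_0$. If all the unwanted sources are Gaussian, the CRB is attained with $P$ outputs and $(n_s+1)P$ correlations.*

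Second-order diversity of the background can therefore be fully exploited with a number of products independent of $N$. Non-Gaussianity cannot. The proof in appendix C shows that a subspace which attains the CRB must contain the direction of every non-Gaussian source.

## 5. EXAMPLES

The following values are evaluations of the formulas above, not simulations.

Consider a Gaussian source among logistic ones. The logistic density has $q=4$, $c_4=6/5$ and Fisher information $\kappa=\pi^2/9$. The CRB is $(N-1)/(\kappa-1)\approx10.35\,(N-1)$, whereas (11) gives $\mathcal R(k)\approx1.39\,N^3/k^2$. In the range $1\ll k\ll N$, doubling the number of outputs gains 6 dB. With skewed unwanted sources it would gain 3 dB.

Suppose instead that the desired source is slightly non-Gaussian, with $\varepsilon=10^{-3}$. Then $1/\alpha_*\approx27$. When outputs are scarce, table 1 assigns about 27 logistic sources to each of them and leaves the others ungrouped.

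Finally, let the unwanted sources be symmetric binary signals plus Gaussian noise of variance $\sigma^2$, with unit total variance. For a Gaussian desired source and fixed $\sigma$, (11) gives $N^3/(2(1-\sigma^2)^4k^2)$. Its coefficient never falls below $1/2$, although the CRB tends to zero with $\sigma$.

## 6. DISCUSSION

We now relate the results to existing approaches and state their limits.

- **One-unit algorithms.** In the setting of theorem 2, with a fixed non-Gaussian desired source, $\mathcal R(k)=(1+o(1))N/(\kappa_1-1)$ whenever $k=o(N)$. The optimal one-unit contrast [2, 3] is therefore optimal, to leading order, among all thin algorithms with $o(N)$ outputs. The Gaussian-background bound of [4] applies to them even though the background is not Gaussian.

- **Simultaneous extraction.** One might spend the additional outputs on extracting further sources. In the same setting, a subspace spanned by $k$ source directions gives an interference of at least $(N-1-k)/\varepsilon$, by (20) and (23) below. For $k\le N/2$ and $\varepsilon\ll(k/N)^{q-2}$, this is far worse than the optimum. Cumulants with different outputs in their arguments, which [1] introduced to ease the optimization, achieve that optimum.

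- **Origin of the techniques.** The upper bound in theorem 1 is a classical one-step construction [9]. The lower bound combines the van Trees argument [10] with integration by parts along the directions that the algorithm has not observed. The latter idea comes from the variational formula for the Fisher information of a fixed marginal [11]. Here the marginal is chosen adaptively, on both sides of the data matrix. Appendix B uses a divergence estimate familiar from Malliavin calculus [12] and a regularization like that of ridge leverage scores [13].

- **Scope.** The limit $T\to\infty$ is taken before $N\to\infty$. The lower bounds remain valid if the densities or the covariance are unknown, but our algorithms use this knowledge. The exact constant of theorem 1 may require many more than $k$ correlations. The results do not cover temporally dependent sources, filters that change from one snapshot to the next, or free access to the full sample covariance.

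## 7. CONCLUSIONS

For the prewhitened model A1–A4, we have found the exact asymptotic accuracy of thin extraction algorithms with a given number of outputs. The accuracy of separation is available at the cost of extraction when the unwanted sources are Gaussian, and each non-Gaussian one requires a further output. For a stationary, identically distributed background, the loss with fewer outputs is governed by its first nonzero higher cumulant. A grouped cross-cumulant algorithm is then optimal to leading order for $1\ll k\ll N$.

## A. PROOF OF THEOREM 1

We give the proof for general $P$. Sums over $(i,j)$ run over $i\le P$ and $j\ne i$. Constants in this appendix are independent of $T$.

### A.1. Preliminaries

Call a function *tame* if it is smooth and it and all its derivatives grow at most polynomially. By A2 the densities decay exponentially, so tame functions can be integrated by parts. For a tame vector field $\xi$, put
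$$\delta\xi=\psi^\top\xi-\operatorname{div}\xi,\qquad\text{so that}\qquad E[h\,\delta\xi]=E[\nabla h^\top\xi]$$
for tame $h$. On tensor fields, $\delta$ acts on the last index. Note that $\ell_\Theta=\delta(\Theta s)$.

Let $\Pi_\perp=I-\Pi$, and let $M$ range over smooth, compactly supported, symmetric matrix fields, one for each segment. A function $h\in L^2$ is orthogonal to every $\delta^2(\Pi_\perp M\Pi_\perp)$ exactly when $\Pi_\perp\nabla^2h\,\Pi_\perp=0$ in the sense of distributions. This means that $h\in\mathcal H_V$. So $\mathcal H_V$ is closed, and these double divergences are dense in $\mathcal H_V^\perp$.

Least-norm duality in (5) now gives
$$r_{ij}(V)=\sup_\Theta\big[2\Theta_{ij}-\|\mathsf P_V\ell_\Theta\|^2\big]=\sup_{\Theta,M}\big[2\Theta_{ij}-\|\ell_\Theta-\delta^2(\Pi_\perp M\Pi_\perp)\|^2\big]. \tag{13}$$
This is a supremum of continuous functions of $V$. It is lower semicontinuous on the compact Grassmannian, so the minima (6) and (12) are attained.

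Functions of the form (4) with tame $a,b$ are dense in $\mathcal H_V$. To see this, first set $a$ and $b$ to zero where $|a|+\|b\|$ is large, and use dominated convergence. Then approximate these bounded functions by smooth compactly supported ones, in mean square for the image under $\Pi$ of the finite measure $(1+\|s\|^2)p(s)\,ds$.

### A.2. The upper bound

The $\ell_{ij}$ with $i<j$ are mutually orthogonal, and they are nonzero by A3. Their Gram matrix is the derivative at $Q_0$ of the map $Q\mapsto(E\,\ell_{ij}(Q_0^\top Qs))_{i<j}$. This map is therefore bi-Lipschitz on the closure of a small ball $\mathcal Q$. Choose $\tilde Q$ there to best match the corresponding pilot averages. Writing $\tilde Q^\top Q=e^\Theta$, we have $E\|\Theta\|^4=O(T^{-3/2})$, uniformly on $\mathcal Q$.

Take a minimizing $V$ and functions $h_{ij}$ that nearly attain (5). We can choose their coefficients $a,b$ tame. Indeed, there are finitely many continuous linear constraints, so the error made in them by a dense approximation can be removed by a small tame correction. We also center $h_{ij}$ in each segment, which preserves the constraints and does not increase the norm.

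The averages
$$\hat\theta_{ij}=T^{-1}\sum_t h_{ij}(\tilde Q^\top z(t))$$
require $k$ outputs and a bounded number of correlations. Since $E[\nabla h_{ij}^\top\Theta s]=\langle h_{ij},\ell_\Theta\rangle=\Theta_{ij}$, Taylor's formula gives, conditionally on the pilot,
$$E\hat\theta_{ij}=\Theta_{ij}+O(\|\Theta\|^2),\qquad T\operatorname{Var}\hat\theta_{ij}\le\|h_{ij}\|^2+O(\|\Theta\|).$$

Let row $i$ of $U$ be the normalization of $\tilde q_i-\sum_{j\ne i}\hat\theta_{ij}\tilde q_j$, a vector of norm at least one. Then
$$|G_{ij}|\le|\Theta_{ij}-\hat\theta_{ij}|+O(\|\Theta\|^2+\|\Theta\|\,\|\hat\theta\|).$$
It follows that
$$\limsup_{T\to\infty}\mathcal E_T\le\sum_{i,j}\|h_{ij}\|^2. \tag{14}$$

### A.3. Integration by parts given the history

Fix $c<\mathcal R_P(k)$. By (13), each subspace has a neighborhood on which fixed pairs $(\Theta^{ij},M^{ij})$ make the sum of the brackets exceed $c$. The brackets are concave in $(\Theta,M)$. A finite smooth partition of unity therefore gives pairs $(\Theta_V^{ij},M_V^{ij})$, smooth in $V$ and with a common compact support in $s$, such that
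$$\sum_{i,j}\big[2(\Theta^{ij}_V)_{ij}-\|\lambda_V^{ij}\|^2\big]>c\quad\text{for every }V. \tag{15}$$
Here
$$\zeta_V^{ij}=\delta(\Pi_\perp M_V^{ij}\Pi_\perp),\qquad \lambda_V^{ij}=\ell_{\Theta_V^{ij}}-\delta\zeta_V^{ij}.$$
We fix $(i,j)$ and drop these superscripts. The field $\zeta_V$ takes values in $V^\perp$ and is uniformly bounded, as is each of its derivatives.

Draw $Q$ from a density $\pi=\pi_0^2$ with respect to Haar measure, where $\pi_0$ is smooth and supported in $\mathcal Q$. The average interference is at most $\mathcal E_T$. By Gram–Schmidt and by adding products, we may assume that the algorithm uses exactly $k$ orthonormal filters $u$ and $m$ orthonormal signals $g_1,\dots,g_m$.

At any stage, the *history* consists of the seed, the pilot and the answers received. These answers confine $Z$ to an affine space $\mathcal F$. Given the history, $(Q,Z)$ has a density on $O(N)\times\mathcal F$ proportional to
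$$\varrho(Q,Z)=\pi(Q)\,p(Q^\top Z_0)\,p(Q^\top Z),$$
where $p$ denotes the appropriate product density. This follows by induction. Given the history, the next product is a fixed linear function of $Z$, and by Fubini's theorem conditioning on it restricts the density to a level set.

Let $(\dot Q,\dot Z)$ be a tame vector field on $O(N)\times\mathcal F$, which may depend on the history. A dot will denote differentiation along it. Define
$$\mathcal D=-\operatorname{div}(\dot Q,\dot Z)-\dot\varrho/\varrho.$$
Conditional integration by parts gives
$$E\dot\Phi=E[\Phi\,\mathcal D] \tag{16}$$
for the tame functions $\Phi$ used below. Every quantity determined by the history is constant in this differentiation. This is why the algorithm needs no regularity.

At the final stage, let $V$ be the span of the vectors $Q^\top u$, and put
$$K=I_T-\sum_a g_ag_a^\top,\qquad A_a=\Pi_\perp\psi(S)g_a,\qquad B_a=\zeta_V(S)g_a,$$
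where functions are applied to $S=Q^\top Z$ column by column.

Suppose that a matrix $\Xi$ has columns $\xi_t(s(t))\in V^\perp$. Then $\dot Q=0$, $\dot Z=Q\,\Xi K$ is tangent to $\mathcal F$. Its values are parallel to $\mathcal F$ everywhere, so its divergence in $\mathcal F$ equals its divergence in $\mathbb R^{N\times T}$. Thus
$$\mathcal D=\sum_t\delta\xi_t(s(t))-\sum_aA_a^\top\Xi g_a+\sum_{a,t}g_a(t)^2\operatorname{div}\xi_t(s(t)). \tag{17}$$

### A.4. Two moment estimates

We claim that
$$E\|A_a\|^4\le C,\qquad E\|B_a\|^2\le C. \tag{18}$$

For the first estimate, stop just before the correlation $Zg_a$. Let $w$ be a unit vector, determined by that history, which is orthogonal to the filters used so far. The constant field $\dot Q=0$, $\dot Z=wg_a^\top$ is tangent to the current $\mathcal F$. For this field,
$$\mathcal D=w^\top Q\psi(S)g_a,\qquad |\dot{\mathcal D}|\le\max_l\|\psi_l'\|_\infty.$$
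Identity (16) with $\Phi=\mathcal D$ and $\Phi=\mathcal D^3$ gives $E\mathcal D^2\le C$ and $E\mathcal D^4\le C$. Now let $w$ run over an orthonormal basis of the complement of those filters. This complement contains the final $QV^\perp$, which proves the first estimate.

For the second, use the final history. Let $\mu$ be row $l$ of $\Pi_\perp M_V\Pi_\perp$, so that $\delta\mu$ is coordinate $l$ of $\zeta_V$. Take $\xi_t=g_a(t)\mu$ in (17). Then $\|\Xi\|_F\le C$, and hence
$$\mathcal D=B_{a,l}+O\Big(1+\sum_{a'}\|A_{a'}\|\Big),\qquad |\dot B_{a,l}|\le C.$$
Identity (16) with $\Phi=B_{a,l}$ yields $EB_{a,l}^2\le C+C(EB_{a,l}^2)^{1/2}$. This proves (18).

### A.5. The lower bound

Given the final history, consider the field
$$\dot Q=Q\Theta_V,\qquad \dot Z=Q\,\zeta_V(S)K,\qquad\text{for which}\qquad \dot S=-\Theta_VS+\zeta_V(S)K.$$
By (17), $\mathcal D=-\Lambda+R$, where $\Lambda=\sum_t\lambda_V(s(t))$. The remainder $R$ has the following parts.

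- The prior, the divergence in $Q$ and the last sum of (17) contribute $O(1)$ in root mean square.
- The pilot contributes a combination of its summed scores $\ell_{ll'}$ with bounded coefficients. This is $O(T^{3/8})$ in root mean square.
- The remaining part is $-\sum_aA_a^\top B_a$. Since $\|B_a\|\le C\sqrt T$, (18) gives $E\|B_a\|^4\le CT$. By Cauchy–Schwarz this part is $O(T^{1/4})$ in root mean square.

Therefore $ER^2=o(T)$.

We cannot compute $E\Lambda^2$ by independence, because $V$ depends on the data. Instead we apply (16) to $\Lambda$. Differentiation gives
$$-\dot\Lambda=\sum_t\big[\nabla\lambda_V^\top(\Theta_Vs-\zeta_V)\big](s(t))+\sum_aB_a^\top\nabla\lambda_V(S)g_a-\sum_t\lambda'_V(s(t)),$$
where $\lambda'_V$ is the derivative with respect to $V$ in the direction $\dot\Pi=\Pi\Theta_V-\Theta_V\Pi$.

For each fixed $V$, the summand of the first sum has mean $\|\lambda_V\|^2$, by integration by parts. The summand of the last sum has mean zero, because $E\lambda_V=0$ for all $V$. Both families are continuous in $V$ and have a polynomial envelope. The law of large numbers therefore holds for them in mean, uniformly over the Grassmannian. The middle sum has expected modulus $O(\sqrt T)$, by (18) and $E\|\nabla\lambda_V(S)\|_F^2=O(T)$.

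Thus (16) gives
$$E\Lambda^2-E[\Lambda R]=T\,E\|\lambda_V\|^2+o(T),$$
where the expectation on the right is over the random subspace. Since $ER^2=o(T)$, we obtain $E\Lambda^2=O(T)$, and then
$$E\mathcal D^2=T\,E\|\lambda_V\|^2+o(T). \tag{19}$$

We may restrict attention to a subsequence on which $\mathcal E_T$ is bounded. Take $\Phi=G_{ii}G_{ij}$. The matrix $U$ is determined by the history, so $\dot G=G\Theta_V$ and
$$\dot\Phi=(\Theta_V)_{ij}+O\big((1-G_{ii}^2)^{1/2}\big).$$
The error term has expectation $o(1)$. From $TG_{ij}^2\ge T\Phi^2\ge2\Phi\mathcal D-\mathcal D^2/T$, together with (16) and (19), we get
$$T\,EG_{ij}^2\ge E\big[2(\Theta_V)_{ij}-\|\lambda_V\|^2\big]-o(1).$$
Summing over $(i,j)$ and using (15) gives $\liminf\mathcal E_T\ge c$. Since $c<\mathcal R_P(k)$ was arbitrary, the proof is complete. ∎

## B. PROOF OF THEOREM 2

Constants in this appendix depend only on $p$. Write $f_j=\psi_j(s_j)-s_j$. Then $Ef_j=E[s_jf_j]=0$, $Ef_1^2=\varepsilon$ and $\ell_{1j}=f_1s_j-s_1f_j$.

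### B.1. The upper bounds

Let $j$ belong to a group $b$ of $L$ unwanted sources, and put
$$y=L^{-1/2}\sum_{l\in b}s_l,\qquad W_j=s_jH_n(y)-nL^{-1/2}H_{n-1}(y).$$
Under a Gaussian law, $W_j$ is a Hermite polynomial of degree $n+1\ge2$, orthogonal to all polynomials of lower degree. The moments of $p$ are Gaussian up to order $q-1=n+1$, and its moment of order $q$ exceeds the Gaussian one by $c_q$. The polynomial $s_lW_j$ contains a pure power of order $q$ only if $l=j$, in which case its coefficient is $L^{-n/2}$. Hence, for $l\ge2$,
$$EW_j=0,\qquad E[\psi_lW_j]=E\,\partial_lW_j=0,\qquad E[s_lW_j]=c_qL^{-n/2}\,\mathbf 1_{l=j}.$$

It follows that
$$h_j=\phi(1/L)\Big(f_1s_j+\frac{c_qL^{-n/2}}{n!}\,s_1W_j\Big)$$
satisfies $\langle h_j,\ell_{1l}\rangle=\mathbf 1_{l=j}$. It is orthogonal to every $\ell_{ll'}$ with $l,l'\ge2$, since $Ef_1=Es_1=0$. So $h_j$ is feasible in (5) whenever $s_1$ and $y$ are outputs. Its two terms are orthogonal, and
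$$\|h_j\|^2=\phi(1/L)^2\big(\varepsilon+\gamma L^{-n}\,EW_j^2/n!\big).$$
Moreover $EW_j^2\le C$, and $EW_j^2\to n!$ as $L\to\infty$, by convergence of moments in the central limit theorem. For a source in no group, and $\varepsilon>0$, take $h_j=f_1s_j/\varepsilon$, which has $\|h_j\|^2=\phi(0)$. With these functions, the estimator of appendix A.2 is that of table 1, and (14) applies.

For (a), divide the unwanted sources into $k-1$ groups of nearly equal size. For (b), put $\rho=k/N$ and distinguish three cases.

- If $\alpha_*\le\rho$, use the same groups. The total is $(1+o(1))N\phi(\rho)$.
- If $\rho<\alpha_*\le\sqrt\rho$, use $k-1$ groups of size $\lfloor1/\alpha_*\rfloor$. They cover a fraction $(1+o(1))\rho/\alpha_*$ of the sources. Since $\phi(\alpha_*)=1/(n\varepsilon)$, the total is $(1+o(1))N\breve\phi(\rho)$.
- If $\alpha_*>\sqrt\rho$, use no groups. Here $\breve\phi(\rho)=(1-o(1))/\varepsilon$.

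### B.2. The lower bound in (a)

Enlarging $V$ can only decrease $r_{1j}(V)$. We may thus replace $V$ by $\mathrm{span}(e_1)\oplus V'$, where $V'$ lies in the coordinates of the unwanted sources and $\dim V'\le k$.

For $h\in\mathcal H_V$, almost every section $h(s_1,\cdot)$ belongs to $\mathcal H_{V'}$. Hence $s_1(f_j-\mathsf P_{V'}f_j)$ is orthogonal to $\mathcal H_V$. Cauchy–Schwarz, applied to the constraint $\langle h,\ell_{1j}\rangle=1$, gives
$$r_{1j}(V)\ge\frac1{\|f_1s_j-s_1\mathsf P_{V'}f_j\|^2}=\frac1{\varepsilon+\|\mathsf P_{V'}f_j\|^2}. \tag{20}$$
From now on we work only with the unwanted sources. We write $\mathsf P=\mathsf P_{V'}$, let $\Pi$ project onto $V'$, and put $\alpha_j=\|\Pi e_j\|^2$. Then $\sum_j\alpha_j\le k$.

*A dimension-free estimate.* For a tame tensor field, let $\|M\|_{(d)}^2=\sum_{l\le d}E\|\nabla^lM\|_F^2$. Integration by parts and differentiation give
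$$E(\delta\xi)^2=E\Big[\sum_l\psi'(s_l)\xi_l^2+\sum_{l,l'}\partial_l\xi_{l'}\,\partial_{l'}\xi_l\Big],\qquad \partial_l\delta\xi=\delta\partial_l\xi+\psi'(s_l)\xi_l.$$
The first identity gives $\|\delta\xi\|\le C\|\xi\|_{(1)}$. By A2, multiplying each component $\xi_l$ by $\psi'(s_l)$ is bounded in each of these norms, independently of the dimension. Induction with the second identity then gives $\|\delta\xi\|_{(d)}\le C_d\|\xi\|_{(d+1)}$. Applying this componentwise, we obtain for fields of order $d$
$$\|\delta^dM\|\le C_d\|M\|_{(d)}. \tag{21}$$

*The score as a repeated divergence.* If a tame function $F$ of one variable has zero mean, then
$$\tilde F(s)=p(s)^{-1}\int_s^\infty F(x)p(x)\,dx$$
solves $\delta\tilde F=F$. The tail condition in A2 shows that $\tilde F$ has polynomial growth, and $\tilde F'=\psi\tilde F-F$ then shows that it is tame. Also $E[s^{d+1}F]=(d+1)E[s^d\tilde F]$, so each inversion uses up one vanishing moment.

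For $f(s)=\psi(s)-s$ we have $E[s^df]=dEs^{d-1}-Es^{d+1}$. This is zero for $d\le n$ and equals $-c_q$ for $d=n+1$. Consequently
$$f=\delta^{n+1}\eta,\qquad \eta\text{ tame},\qquad E\eta=-c_q/(n+1)!\,.$$

Write $\delta_vF=\delta(Fv)$ for the adjoint of the directional derivative $\partial_v$. Let $v$ be any vector with $\Pi v=\Pi e_j$, and put $w=e_j-v$. Every tame $h\in\mathcal H_{V'}$ satisfies $\partial_w^2h=0$, so the binomial formula gives
$$\partial_j^{n+1}h=(n+1)\,\partial_v^n\partial_jh-n\,\partial_v^{n+1}h.$$
Taking adjoints and using density, we find
$$\mathsf Pf_j=\mathsf P\big[(n+1)\,\delta_v^n\delta_{e_j}\eta(s_j)-n\,\delta_v^{n+1}\eta(s_j)\big]. \tag{22}$$
Choose $v=\Pi e_j$ and apply (21). This gives
$$\|\mathsf Pf_j\|^2\le C\alpha_j^{\,n}. \tag{23}$$
At least half of the indices have $\alpha_j\le2k/(N-1)$. With (20), this proves (a).

### B.3. A lemma for the sharp constant

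**Lemma** *Consider a sequence of dimensions, subspaces, indices $j$ and unit vectors $a$ with $a_j=0$. Suppose that $\|a\|_\infty\to0$, and that $\alpha_l\to0$ uniformly over $l\in\{j\}\cup\operatorname{supp}a$. Then*
$$\limsup\|\mathsf P\,\delta_a^n\delta_{e_j}\eta(s_j)\|^2\le n!\,(E\eta)^2.$$

*Proof.* Put $\chi=\delta\eta$, $\kappa=E\psi^2$ and
$$X=\sum_la_ls_l,\qquad Y=\sum_la_lf(s_l).$$
The pair $(X,Y)$ is independent of $s_j$. Its moments converge to those of independent centered Gaussian variables with variances $1$ and $\kappa-1$.

The function to be projected is $\chi(s_j)\,\delta_a^n1$. The factor $\delta_a^n1$ is a fixed polynomial in $a^\top\psi=X+Y$ and in the sums $\sum_la_l^{d+1}\psi^{(d)}(s_l)$, $d\ge1$. In every moment, these sums tend to $\kappa$ for $d=1$ and to zero for $d\ge2$. Thus, up to $o(1)$ in $L^2$,
$$\delta_a^n1=\big[(X-\partial_X)+(Y-(\kappa-1)\partial_Y)\big]^n1=H_n(X)+\big(Y-(\kappa-1)\partial_Y\big)F(X,Y)$$
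for a fixed polynomial $F$.

The function $\chi-(E\eta)s$ is orthogonal to $1$ and $s$, so it equals $\delta^2\tilde\eta$ for a tame $\tilde\eta$. We obtain
$$\chi(s_j)\delta_a^n1=(E\eta)s_jH_n(X)+\delta^2\tilde\eta(s_j)H_n(X)+\chi(s_j)\big(YF-(\kappa-1)F_Y\big)+o(1). \tag{24}$$
The squared norm of the first term tends to $n!(E\eta)^2$. It remains to show that the projections of the next two terms tend to zero.

Let $M$ be a tame diagonal matrix field, supported on coordinates with $\alpha_l\le\alpha$. Pointwise,
$$\|M-\Pi_\perp M\Pi_\perp\|_F\le2\|\Pi M\|_F\le2\sqrt\alpha\,\|M\|_F,$$
and the same holds for its derivatives. Since $\mathsf P\delta^2(\Pi_\perp M\Pi_\perp)=0$, (21) yields
$$\|\mathsf P\delta^2M\|\le C\sqrt\alpha\,\|M\|_{(2)}. \tag{25}$$

The second term of (24) is $\delta^2M$ for $M=\tilde\eta(s_j)H_n(X)e_je_j^\top$. For the third, let $\nu=\delta^{n-1}\eta$, so that $\delta^2\nu=f$, and take
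$$M=\chi(s_j)F(X,Y)\operatorname{diag}(a_l\nu(s_l)).$$
Then
$$\delta^2M=\chi(s_j)\sum_la_l\big[f(s_l)F-2\,\delta\nu(s_l)\,\partial_lF+\nu(s_l)\,\partial_l^2F\big].$$
Here $\partial_lF=a_l(F_X+f'(s_l)F_Y)$. Likewise, $\partial_l^2F$ equals $a_lf''(s_l)F_Y$ plus $a_l^2$ times a variable with bounded moments. We have
$$\sum_l|a_l|^3\to0,\qquad E\,\delta\nu=0,\qquad E[f'\,\delta\nu]=E[f''\nu]=Ef^2=\kappa-1.$$
The weighted law of large numbers therefore shows that $\delta^2M$ equals the third term of (24), up to $o(1)$ in $L^2$.

Both choices of $M$ have bounded $\|M\|_{(2)}$, because $\sum_la_l^2=1$ and the derivatives of $X$ and $Y$ have Frobenius norms with bounded moments. Inequality (25) finishes the proof. ∎

### B.4. The lower bound in (b)

The vector $\Pi e_j$ need not satisfy the conditions of the lemma, so we make another choice of $v$ in (22). Fix a small $\tau>0$ and put $\rho=k/N$. The set $J=\{j:\alpha_j\le\rho/\tau\}$ omits at most $\tau N$ indices. Let $D$ be the coordinate projector onto $J$, and let $\Sigma=\Pi D\Pi$. For $j\in J$, define
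$$x^j=(\Sigma+\tau^2I)^{-1}\Pi e_j\in V',\qquad a^j=Dx^j,\qquad b^j=\tau^2x^j.$$
Then $\Pi(a^j+b^j)=\Pi e_j$. Since $\Sigma$ has rank at most $k$,
$$\sum_{j\in J}\|a^j\|^2=\operatorname{tr}\big[\Sigma^2(\Sigma+\tau^2I)^{-2}\big]\le k,\qquad \sum_{j\in J}\|b^j\|^2=\tau^4\operatorname{tr}\big[\Sigma(\Sigma+\tau^2I)^{-2}\big]\le\frac{\tau^2k}{4}.$$
Also $\|x^j\|\le\tau^{-5/2}\sqrt\rho$, and $|a^j_l|=|(\Pi e_l)^\top x^j|\le\tau^{-3}\rho$ for $l\in J$.

Discard the indices with $\|b^j\|^2>\tau\rho/4$, of which there are at most $\tau N$. Call the remaining set $J'$. Move coordinate $j$ of $a^j$ into $b^j$. For small $\rho$ we then have $a^j_j=0$ and $\|b^j\|\le\sqrt{\tau\rho}$ on $J'$.

Apply (22) with $v=a^j+b^j$. By (21), its last term is $O_\tau(\rho^{(n+1)/2})$. Replacing $v$ by $a^j$ in its first term costs at most $C\|b^j\|(\|a^j\|+\|b^j\|)^{n-1}$. If $\|a^j\|\le\rho^{3/4}$, what remains is $o(\rho^{n/2})$. Otherwise, the lemma applies to $a^j/\|a^j\|$.

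Since $(n+1)^2\,n!\,(E\eta)^2=\gamma$, in both cases we obtain, uniformly in $V'$ and $j\in J'$,
$$\|\mathsf Pf_j\|\le\sqrt\gamma\,\|a^j\|^n+C\sqrt{\tau\rho}\,\big(\|a^j\|+\sqrt{\tau\rho}\big)^{n-1}+o(\rho^{n/2}).$$
For small $\rho$, this implies $\|\mathsf Pf_j\|^2\le\gamma\beta_j^n$, where
$$\beta_j=\big(\|a^j\|+C'\sqrt{\tau\rho}\big)^2,\qquad \sum_{j\in J'}\beta_j\le(1+C'\sqrt\tau)^2k,$$
and $C'$ is independent of $\tau$.

The function $\breve\phi$ is convex and decreasing, so (20) and Jensen's inequality give
$$\mathcal R(k)\ge\sum_{j\in J'}\phi(\beta_j)\ge|J'|\;\breve\phi\Big(\frac{(1+C'\sqrt\tau)^2k}{|J'|}\Big),\qquad |J'|\ge(1-2\tau)N-1.$$
For $x\ge1$ we have $\phi(x\alpha)\ge x^{-n}\phi(\alpha)$, and this inequality passes to the convex minorants. Therefore
$$\mathcal R(k)\ge\big(1-O(\sqrt\tau)-o(1)\big)N\breve\phi(\rho),$$
uniformly in $\varepsilon$. Letting $\tau\to0$ proves (b). This lower bound did not use $k\to\infty$. ∎

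## C. PROOF OF THEOREM 3

The first assertion was proved in appendix A.

Because the scores are orthogonal, the unique minimizer in (5) over all of $L^2$ is $\ell_{ij}/\|\ell_{ij}\|^2$. The minimum (12) is attained, as is each finite infimum (5). Hence $\mathcal R_P(k)$ equals the CRB exactly when some $V$ of dimension $k$ satisfies $\ell_{ij}\in\mathcal H_V$ for all $i\le P$ and $j\ne i$. This means that, for every $w\in V^\perp$ and in every segment,
$$\partial_w^2\ell_{ij}=w_i^2\psi_i''(s_i)s_j+2w_iw_j\big(\psi_i'(s_i)-\psi_j'(s_j)\big)-w_j^2\psi_j''(s_j)s_i\equiv0. \tag{26}$$

Let $s_j\to\infty$ with $s_i$ fixed. The last two terms stay bounded, so $w_i^2\psi_i''\equiv0$. In the same way, $w_j^2\psi_j''\equiv0$. Every source belongs to one of the pairs considered, so $w_l=0$ for each non-Gaussian source $l$. For a pair of Gaussian sources, (26) and A3 give $w_iw_j=0$. Thus $w_iw_j=0$ on $V^\perp$ for all $i\le P$ and $j\ne i$.

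If a product of two linear forms vanishes on a subspace, one of them vanishes on it. There are therefore two possibilities.

- All the desired coordinates vanish on $V^\perp$. Then $V^\perp$ lies in the span of the $N_G$ Gaussian unwanted coordinates.
- Some desired coordinate $i$ does not vanish on $V^\perp$. Then source $i$ is Gaussian and $V^\perp=\mathrm{span}(e_i)$.

Conversely, both possibilities satisfy (26). The smallest admissible dimension of $V$ is thus $k_0$, and any larger subspace containing an admissible one is also admissible.

Finally, suppose that all the unwanted sources are Gaussian, and take $V=\mathrm{span}(e_1,\dots,e_P)$. In each segment, the score of an unwanted source is linear. The averages of all the required $\ell_{ij}$ then follow from the $P$ outputs $y_i$, the $P$ correlations with $\psi_i(y_i)$, and the $n_sP$ correlations with the restrictions of the $y_i$ to the segments. Inequality (14) with $h_{ij}=\ell_{ij}/\|\ell_{ij}\|^2$ shows that the CRB is attained. ∎
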